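# Rare Events in Guided Weighted Sampling: Power Laws for Exact Gradients, Logarithms for Finite Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a distribution by a function bounded away from zero and infinity changes the probability of every event, however rare, by a bounded factor. We ask whether training-free weighted samplers keep this property. The LAGS sampler of Kim et al. replaces the Jacobian in diffusion posterior sampling (DPS) by a finite difference with step $\epsilon$, and its analysis treats $\epsilon$ as a numerical error. We prove that the limit $\epsilon\to0$ is singular. At $\epsilon=0$, every nonconvex weight can turn an event of target probability $\delta$ into one of probability $\delta^{\beta+o(1)}$ with $\beta<1$, already for data on three points. We also determine the exact dimension-free worst-case exponents of DPS for every smooth weight. For every fixed $\epsilon>0$ and data of diameter $D$, the power law disappears. The distortion then lies between $\log^{-D^2/(4\epsilon)}(1/\delta)$ and $\log^{D^2/(2\epsilon)+o(1)}(1/\delta)$, up to constants, and both exponents are optimal.

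## 1. Introduction

A pretrained score-based generative model (SGM) can be steered at inference time from its base distribution $p$ toward $q\propto wp$, where $w$ is a positive weight. Several uses of this technique, including variance reduction and the rebalancing of underrepresented groups, concern events of small probability. Total variation and Wasserstein errors say little about such events.

Formally, let $\tilde q$ be the law of the guided sampler. We study the *distortion* $\tilde q(A)/q(A)$ as $q(A)\to0$, with the weight fixed and uniformly over base distributions. It is the factor by which a frequency computed from guided samples is wrong.

DPS [2] guides by differentiating $\log w$ through the denoiser. LAGS [1] saves this differentiation by taking a finite difference with a fixed step $\epsilon$, and adds a scheduler that trusts the guidance fully at low noise. Its error bound increases with $\epsilon$, which suggests that the exact derivative is the ideal. For DPS, the density ratio has an exact Feynman–Kac representation [3], but that formula does not by itself say how large the ratio can be.

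We ask (i) how severely guidance can distort a rare event, and (ii) whether the finite difference changes the answer. Our contributions are as follows.

**Sharp Power Laws for the Exact Derivative.** A rare mode between two common modes has its probability raised to a power, which equals the best constant in a weighted Hardy inequality (Theorem 1). Over all base distributions and ambient dimensions, the optimal exponents of DPS solve an eigenvalue problem for $\nabla^2w/w$ (Theorem 2).

**Sharp Logarithmic Laws for the Finite Difference.** Any fixed positive step makes the distortion polylogarithmic, and we find the optimal exponents in both directions (Theorem 3). Only bounded support is required of the base distribution. Thus the cheaper approximation removes a failure of the rule that it approximates.

## 2. Background on SGMs

The variance-preserving diffusion has marginals $X_t=\sqrt{\bar\alpha(t)}X_0+\sqrt{1-\bar\alpha(t)}Z$, with $X_0\sim p$ and $Z$ standard Gaussian. Let $\hat x_t$ be the denoiser and $f=\log w$. By Tweedie's formula, the guidance that [1] adds to the score is
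$$
\tilde g(x,t)=\tau\,\frac{\hat x_t\big(x+\epsilon\nabla f(\hat x_t(x))\big)-\hat x_t(x)}{\epsilon},
\qquad
\tau=\frac{\bar\alpha^2}{\bar\alpha^2+c(1-\bar\alpha)^2}.
$$

We use the signal-to-noise ratio $s=\bar\alpha/(1-\bar\alpha)$ as time and put $Y_s=\sqrt{s(1+s)}\,X_t$. Let $m_s(y)$ and $\Sigma_s(y)=\nabla m_s(y)$ be the mean and covariance of the posterior
$$
\nu_{s,y}(dx)\propto e^{y\cdot x-s|x|^2/2}\,p(dx).
$$
Started from pure noise, the guided backward SDE becomes
$$
dY_s=\big(m_s(Y_s)+u_s(Y_s)\big)ds+d\tilde W_s,\qquad Y_0=0,\tag{1}
$$
where
$$
u_s(y)=\tau(s)\,\frac{m_s\big(y+\theta_s\nabla f(m_s(y))\big)-m_s(y)}{\theta_s},
\qquad \theta_s=\epsilon\sqrt{s(1+s)}.\tag{2}
$$
For $\epsilon=0$ we set $u_s=\tau(s)\Sigma_s\nabla f(m_s)$. The LAGS scheduler is $\tau(s)=s^2/(s^2+c)$, and DPS is the case $\epsilon=0$, $\tau\equiv1$.

The output is $\lim_{s\to\infty}Y_s/s$, and $\tilde q_\epsilon$ denotes its law. Appendix B.1 shows that the limit exists and that $\tilde q_\epsilon$ is equivalent to $p$.

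## 3. Rare Events under Weighted Sampling via SGM

**Analysis Overview.** A mode of mass $\delta$ becomes visible to the denoiser only when $s$ is of order $\log(1/\delta)$. Until then, the exact derivative can exert a force of constant size that holds a trajectory between two common modes. The finite difference exerts a force of at most $D/(\epsilon s)$. Accumulating these forces over the waiting time produces the two laws.

**Assumption 1 (Bounded data, smooth weight).** The base $p$ is a probability measure on a compact convex set $K\subset\mathbb R^d$ with nonempty interior and diameter $D$. The weight $w$ is positive and $C^2$ near $K$.

**Assumption 2 (Scheduler).** The function $\tau:[0,\infty)\to[0,1]$ is $C^1$ and nondecreasing, and $\int_0^\infty(1-\tau)\,ds<\infty$.

Both assumptions hold throughout, and the second covers LAGS and DPS. We write
$$
H=\frac{\nabla^2w}{w}=\nabla^2f+\nabla f\nabla f^\top,\qquad \eta=\max_K|\nabla f|.
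$$
Unless stated otherwise, constants $C$ and those implicit in $\asymp$ may depend on $K,w,\tau,\epsilon$, but not on $p$ or the event. In particular, $q(A)\asymp p(A)$. Test functions $\psi$ on an interval are nonzero, smooth and compactly supported in its interior.

### 3.1 The Exact Derivative Produces a Power Law

**Theorem 1 (Amplification of an intermediate mode).** *Let $\epsilon=0$.*

*(i) Let $K=[-1,1]$, and let $p$ have mass $\delta$ at $0$ and mass $(1-\delta)/2$ at each of $\pm1$. As $\delta\to0$,*
$$
\boxed{\;\tilde q_0(\{0\})=\delta^{\beta_{\rm H}+o(1)},\qquad
\beta_{\rm H}=\inf_\psi\frac{\int_{-1}^1(\psi'-f'\psi)^2\,dx}{\int_{-1}^1\psi^2(1-x^2)^{-2}\,dx}.\;}
$$
*Here $0<\beta_{\rm H}\le1$, and $\beta_{\rm H}<1$ whenever $\int_{-1}^1(1-x^2)H\,dx<0$.*

*(ii) In any dimension, if $w$ is convex on $K$, then $\tilde q_0\le Cq$ for every $p$. Otherwise, $K$ contains three equally spaced collinear points on which the same masses give the middle point probability $\delta^{\beta+o(1)}$, for some $\beta<1$.*

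**Remark 1 (The scheduler does not help).** The exponent does not depend on $\tau$. The error accumulates at low noise, where the scheduler is close to one. This is consistent with [1], whose vanishing error at low noise requires score derivatives that stay bounded in time. Atomic bases do not satisfy that condition.

### 3.2 The Worst-Case Exponents of DPS

Let the data have any number of further coordinates that the weight ignores, as when a weight examines one patch of an image. Write $\mathcal P$ for the set of all probability measures on $K\times[0,1]^n$, over all $n\ge0$. Define
$$
\mathcal R=\big\{r\in\mathbb R:\ \text{some positive }\phi\in C^2(K)\text{ satisfies }\nabla^2\phi\prec r\phi H\text{ on }K\big\}.
$$
By Lemma 1 below, $\mathcal R=(r_-,r_+)$ with $-\infty\le r_-<0$ and $1<r_+\le\infty$. Put
$$
\beta_-=1-1/r_+\in(0,1],\qquad \beta_+=1-1/r_-\in[1,\infty).
$$

**Theorem 2 (Exact worst case).** *Consider DPS.*

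*(i) For $r\notin[0,1]$, the quantity $\sup_{p\in\mathcal P}\int(d\tilde q_0/dq)^r\,dq$ is finite if $r\in(r_-,r_+)$ and infinite if $r\notin[r_-,r_+]$.*

*(ii) If $\beta<\beta_-$ and $\beta'>\beta_+$, there is a constant $C$, independent of $n$, such that*
$$
\boxed{\;C^{-1}q(A)^{\beta'}\le\tilde q_0(A)\le C\,q(A)^{\beta}\;}
$$
*for all $p\in\mathcal P$ and all events $A$. No such upper bound holds with $\beta>\beta_-$, and no such lower bound holds with $\beta'<\beta_+$.*

*(iii) If $K$ is an interval, then $\beta_-$ and $\beta_+$ are the infimum and supremum over $\psi$ of*
$$
\frac{\int_K(\psi'-f'\psi)^2\,dx}{\int_K\psi'^2\,dx}.
$$

**Remark 2 (Correcting DPS by reweighting).** DPS samples can be made exact by importance weighting with $dq/d\tilde q_0$ [3]. The second moment of this correction is the case $r=-1$ of part (i). It is bounded over $\mathcal P$ when $\beta_+<2$ and unbounded when $\beta_+>2$.

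### 3.3 A Finite Step Removes the Power Law

**Theorem 3 (Logarithmic distortion).** *Let $\epsilon>0$. For an event with $p(A)>0$, put $\ell=\log(e/p(A))$.*

*(i) For every $p$ on $K$,*
$$
\boxed{\;C^{-1}\,\ell^{-D^2/(4\epsilon)}\le\frac{\tilde q_\epsilon(A)}{q(A)}\le C\,\big(\ell\log(e\ell)\big)^{D^2/(2\epsilon)}.\;}
$$

*(ii) Both powers of $\ell$ are optimal on $K=[0,D]$. The upper one is optimal for every weight with $f'(0)>0$. The lower one is optimal for every weight with $\epsilon f'(D/2)<-3D/4$.*

*(iii) For the LAGS scheduler with $c>0$, we also have $\tilde q_\epsilon(A)\le C_0\,p(A)\,\ell^{D^2/\epsilon}$, where $C_0$ depends only on $D,\epsilon,c$.*

**Corollary 1 (The limits do not commute).** *In the setting of Theorem 1(i),*
$$
\lim_{\delta\to0}\lim_{\epsilon\downarrow0}\frac{\log\tilde q_\epsilon(\{0\})}{\log\delta}=\beta_{\rm H},
\qquad
\lim_{\epsilon\downarrow0}\lim_{\delta\to0}\frac{\log\tilde q_\epsilon(\{0\})}{\log\delta}=1.
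$$

**Remark 3 (The step caps every weight).** The bound in (iii) does not involve $w$. No weight can make LAGS concentrate on a sufficiently unlikely set. This protects against a badly behaved reward. It also means that sharpening the weight cannot reach a sufficiently rare target while $\epsilon$ and $c$ stay fixed.

## 4. Worked Examples

**Setup.** We evaluate the exponents at $\epsilon=0$ on $K=[-1,1]$. Integration by parts gives
$$
\int(\psi'-f'\psi)^2=\int(\psi'^2+H\psi^2).\tag{3}
$$
The ratio $\int\psi^2/\int\psi'^2$ has infimum $0$ and supremum $4/\pi^2$.

**Results.** For constant $H$, Theorem 2(iii) gives closed forms.

| Weight | $H$ | $\beta_-$ | $\beta_+$ |
|---|---|---|---|
| affine | $0$ | $1$ | $1$ |
| $e^{vx}$ | $v^2$ | $1$ | $1+4v^2/\pi^2$ |
| $\cos kx$, $0<k<\pi/2$ | $-k^2$ | $1-4k^2/\pi^2$ | $1$ |

For an exponential weight, the correction in Remark 2 therefore has uniformly bounded variance if $\max w/\min w<e^{\pi}$, and does not if $\max w/\min w>e^\pi$.

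**Gaussian Likelihoods.** For $w=e^{-\lambda x^2/2}$ we have $\int(1-x^2)H=4\lambda(\lambda-5)/15$. Hence $\beta_{\rm H}<1$ for all $0<\lambda<5$, including arbitrarily weak weights. For $\lambda\ge1$, smooth approximations of $\psi=w\min\{1,\lambda(1-|x|)\}$ give $\beta_{\rm H}=O(\lambda^{3/2}e^{-\lambda})$. With a strong likelihood, the sampled probability thus decays extremely slowly with the prior mass.

## 5. Conclusion

On data of bounded diameter, the finite-difference step decides whether guidance can change the exponent of a rare probability. The exact derivative does so for every nonconvex weight, and a fixed positive step never does.

The results concern exact scores and the continuous-time stochastic sampler, and do not cover DDIM. Theorem 2 leaves the endpoint exponents undecided, and its sharpness uses growing ambient dimension. Since $D^2/\epsilon$ is large for small steps, Theorem 3 does not predict better accuracy at moderate probabilities.

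## References

[1] H. Kim, T. Lee, H. Kim, G. de Veciana. Efficient weighted sampling via score-based generative models. arXiv:2502.04646.

[2] H. Chung, J. Kim, M. T. McCann, M. L. Klasky, J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.

[3] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, M. G. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538.

[4] D. Geyfman et al. Calibrated test-time guidance for Bayesian inference. arXiv:2602.22428.

[5] B. A. Burns, S. Fridovich-Keil. When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330.

[6] S. Dandapanthula, N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.

[7] A. Subedi et al. Steering diffusion models to rare events with sequential Monte Carlo. arXiv:2610.08652.

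[8] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[9] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

[10] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

[11] X. Chen. *Random Walk Intersections: Large Deviations and Related Topics*, Section 4.1. AMS, 2010.

## Appendix A. Related Work

**Bias of training-free guidance.** The closest work is Porteous et al. [3]. Their representation of the DPS bias is identity (4) below, in different coordinates. Geyfman et al. [4] prove that the posterior-mean approximation is inconsistent. Burns and Fridovich-Keil [5] observe wrong mode weights and hallucinated modes numerically. Dandapanthula and Boffi [6] analyze finite-particle guidance for Gaussians and their mixtures. To our knowledge, neither the rare-event exponents nor their dependence on the finite-difference step has been determined before.

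**Martingale inequalities.** We use the filtering description of stochastic localization [8]. The reverse Hölder inequality for BMO martingales [9] already implies a power bound for DPS with some exponent. Our proof of the optimal exponents follows Burkholder's Bellman-function method [10]. The additional difficulty is that the sampler's output forgets most of its path. Lemma 3 overcomes this by constructing data that record the path.

**Scope of this work.** We analyze single-trajectory guidance without correction. Particle methods for rare events, such as [7], correct the sampler at additional cost.

## Appendix B. Technical Results

### B.1 Likelihood Ratios

Under a reference measure $P$, let $X\sim p$ and $Y_s=sX+B_s$, where $B$ is an independent Brownian motion. Let $\mathcal F_s$ be the filtration of $Y$ and put $M_s=m_s(Y_s)$. We omit the argument $Y_s$ from $u_s$ and $\Sigma_s$, and write $A:B=\operatorname{tr}(AB)$.

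We use the following standard filtering facts [8]. The process $W_s=Y_s-\int_0^sM$ is an $\mathcal F_s$-Brownian motion. The conditional law $\nu_s=\nu_{s,Y_s}$ of $X$ satisfies
$$
d\nu_s(dx)=\nu_s(dx)\,(x-M_s)\cdot dW_s.
$$
In particular, $dM_s=\Sigma_s\,dW_s$, and $M_s\to X$ almost surely.

Since $|u_s|\le\eta D^2$, Girsanov's theorem shows that the law $\tilde P$ of (1) has density
$$
\mathcal E_s=\exp\Big(\int_0^su\cdot dW-\tfrac12\int_0^s|u|^2\Big)
$$
on $\mathcal F_s$. We show below that $\mathcal E$ is uniformly integrable with a positive limit. It follows that $Y_s/s$ converges under $\tilde P$ and that $\tilde q_\epsilon(A)=E[\mathcal E_\infty;X\in A]$.

For $\epsilon>0$, this follows from $|u_s|\le\min\{\eta D^2,D/(\epsilon s)\}$ and Novikov's criterion. For $\epsilon=0$, it follows from the next two lemmas. For any continuous martingale $M$ in $K$, define
$$
\mathcal Z_s=\frac{w(M_s)}{w(M_0)}\exp\Big(-\tfrac12\int_0^sH(M):d\langle M\rangle\Big).
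$$
By Itô's formula, this is the stochastic exponential of $\int\nabla f(M)\cdot dM$. Thus
$$
\mathcal E=\mathcal Z\quad\text{for DPS}.\tag{4}
$$

**Lemma 1.**

*(a) $\mathcal R$ is an open interval containing $[0,1]$.*

*(b) For $r\in\mathcal R$, we have $E\mathcal Z_\infty^r\le C(r,w,K)$. Moreover, $\mathcal Z$ is a uniformly integrable martingale and $\mathcal Z_\infty>0$.*

*(c) If $M$ stays on a segment and $S$ is a primitive of $\pm w^{-2}$ along it, then $S(M)$ is a bounded martingale under $\mathcal Z_\infty P$.*

*Proof.* (a) Openness follows from compactness of $K$. The map $g\mapsto\nabla^2g+\nabla g\nabla g^\top$ is convex in the semidefinite order. Hence $\phi=\phi_1^\lambda\phi_2^{1-\lambda}$, with $\lambda\in[0,1]$, satisfies
$$
\frac{\nabla^2\phi}{\phi}\preceq\lambda\frac{\nabla^2\phi_1}{\phi_1}+(1-\lambda)\frac{\nabla^2\phi_2}{\phi_2},\tag{5}
$$
so $\mathcal R$ is an interval. The function $C-|x|^2$ shows that $0\in\mathcal R$.

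For $r=1$, take $\phi=w\,(C-e^{N|x|^2})$ with $2N>\eta^2$ and $C$ large. For a unit vector $v$,
$$
v^\top(\nabla^2\phi-\phi H)v=-we^{N|x|^2}\big(2N+4N^2(x\cdot v)^2+4N(x\cdot v)(\nabla f\cdot v)\big).
$$
The last factor is at least $2N-\eta^2>0$.

(b) Let $\phi$ witness $r\in\mathcal R$. By Itô's formula, $\phi(M)\exp(-\frac r2\int H:d\langle M\rangle)$ is a positive supermartingale, and it is comparable to $\mathcal Z^r$. This bounds $E\mathcal Z_\sigma^r$ at every stopping time $\sigma\le\infty$. Taking some $r>1$ gives uniform integrability. The limit is positive because $E\operatorname{tr}\langle M\rangle_\infty\le D^2$.

(c) Along the segment, $(wS)''=w''S$. So $\mathcal ZS(M)$ is a local martingale, and it is uniformly integrable by (b). ∎

**Lemma 2.** *If $\epsilon=0$, then $|\log\mathcal E_s-\log\mathcal Z_s|\le C$ for all $s$.*

*Proof.* Itô's formula gives
$$
\log\mathcal E_s=\int_0^s\tau\,df(M)-\tfrac12\int_0^s\big(\tau\nabla^2f+\tau^2\nabla f\nabla f^\top\big):\Sigma^2.
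$$
Integration by parts bounds the first term by $3\max_K|f|$. The second integrand differs from $H:\Sigma^2$ by at most $C(1-\tau)$, which is integrable. ∎

### B.2 Proof of Theorem 1

By Lemma 2 we may take $\tau\equiv1$. Put $T=2\log((1-\delta)/\delta)$ and $\kappa_s=e^{(s-T)/2}$. The posterior masses at $-1,0,1$ are proportional to $e^{-y}/2,\ \kappa_s,\ e^y/2$. Therefore
$$
m_s(y)=\frac{\sinh y}{\cosh y+\kappa_s},\qquad
\Sigma_s(y)=\frac{1+\kappa_s\cosh y}{(\cosh y+\kappa_s)^2}.
$$
Let $\rho=P(X=0\mid\mathcal F_T)=1/(1+\cosh Y_T)$. Given $X=0$, the process $Y$ is a Brownian motion under $P$.

**After time $T$.** We claim that $\tilde P(X=0\mid\mathcal F_T)\asymp\rho$.

If $Y_T\ge0$, apply Lemma 1(c) with $S(x)=\int_x^1w^{-2}$. It gives
$$
S(0)\,\tilde P(X=0\mid\mathcal F_T)\le S(M_T)\le C(1-M_T)=C(1+e^{-Y_T})\rho\le2C\rho.
$$
If $Y_T<0$, use $\int_{-1}^xw^{-2}$ instead.

For the lower bound, Jensen's inequality and $0\le\Sigma_s\le1$ give
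$$
\frac{\tilde P(X=0\mid\mathcal F_T)}{\rho}
=E\Big[\frac{\mathcal Z_\infty}{\mathcal Z_T}\,\Big|\,\mathcal F_T,X=0\Big]
\ge C^{-1}\exp\Big(-C\,E\Big[\int_T^\infty\Sigma_s\,ds\,\Big|\,\mathcal F_T,X=0\Big]\Big).
$$
For $s\ge T$ we have $\kappa_s\ge1$, so
$$
\Sigma_s(y)\le2\min\Big\{\frac{\kappa_s}{\cosh y},\frac{\cosh y}{\kappa_s}\Big\}\le4\sum_\pm e^{-|y\pm(s-T)/2|}.
$$
A Brownian motion with drift $\pm1/2$ has expected occupation density at most $2$, from any starting point. The last conditional expectation is therefore at most $32$, which proves the claim. Consequently,
$$
\tilde q_0(\{0\})\asymp E[\mathcal Z_T\rho]=\delta\,E[\mathcal Z_T\mid X=0].\tag{6}
$$

**Before time $T$.** For $s\le T$, both $m_s(y)-\tanh y$ and $\Sigma_s(y)-\operatorname{sech}^2y$ are $O(\kappa_s)$, uniformly in $y$. By uniform continuity of $H$, uniformly over paths,
$$
\log\mathcal Z_T=\int_0^TV(Y_s)\,ds+o(T),\qquad V(y)=-\tfrac12H(\tanh y)\operatorname{sech}^4y.
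$$
Kac's formula [11] states that, for bounded continuous $V$,
$$
\lim_{T\to\infty}\frac1T\log Ee^{\int_0^TV(B_s)ds}=\Lambda:=\sup_{\chi\in C_c^\infty(\mathbb R)\setminus\{0\}}\frac{\int(V\chi^2-\frac12\chi'^2)}{\int\chi^2}.
$$
With (6), this gives $\tilde q_0(\{0\})=\delta^{1-2\Lambda+o(1)}$.

**Identifying the exponent.** Substitute $x=\tanh y$ and $\psi(x)=\chi(y)/\cosh y$. Then
$$
\int\frac{\psi^2\,dx}{(1-x^2)^2}=\int\chi^2dy,\qquad
\int H\psi^2dx=-2\int V\chi^2dy,
$$
$$
\int\psi'^2dx=\int(\chi'-\chi\tanh y)^2dy=\int(\chi'^2+\chi^2)\,dy.
$$
By (3), $1-2\Lambda=\beta_{\rm H}$.

Now test with $\chi(y/L)$, where $\chi(0)=1$ and $L\to\infty$. The numerator in the definition of $\Lambda$ tends to $\int V\,dy=-\frac12\int(1-x^2)H\,dx$, and the denominator diverges. Hence $\Lambda\ge0$, and $\Lambda>0$ if $\int V>0$. Finally, Lemma 1(b) and Hölder's inequality give $\tilde q_0(\{0\})\le C\delta^{1-1/r}$ for some $r>1$, so $\beta_{\rm H}>0$.

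**Part (ii).** If $w$ is convex, then $H\succeq0$ and $\mathcal Z_\infty\le\max w/\min w$.

Otherwise, there is a segment $x_0+[-1,1]h\subset K$ on which $h^\top Hh<0$. For a base on this segment, the coordinate of $M_s$ along it is the one-dimensional posterior mean at time $|h|^2s$. A time change leaves $\mathcal Z_\infty$ unchanged. Part (i), applied to $t\mapsto w(x_0+th)$, gives an exponent below one. ∎

### B.3 Proof of Theorem 2

Here $M$ denotes the first $d$ coordinates of the posterior mean. It is a continuous martingale in $K$, and (4) still holds. Since $q\asymp p$, we may replace $q$ by $p$ in every claim. Put $L=d\tilde q_0/dp=E[\mathcal Z_\infty\mid X]$.

**Sufficiency.** For $r\in\mathcal R\setminus[0,1]$, Jensen's inequality and Lemma 1(b) give
$$
p(A)\Big(\frac{\tilde q_0(A)}{p(A)}\Big)^r\le\int L^r\,dp\le E\mathcal Z_\infty^r\le C.
$$
This proves finiteness in (i). Taking $r$ close to $r_+$ or $r_-$ proves the two bounds in (ii).

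**Gluing two bases.** For necessity, we build data whose extra coordinates record a choice made early in sampling.

**Lemma 3.** *Let $p^0,p^1$ be finitely supported on $K\times[0,1]^n$. Let $x_0,x_1$ be the means of their first $d$ coordinates, and $\tilde q^0,\tilde q^1$ their DPS outputs. Draw a fair bit $\xi$, draw $X'\sim p^\xi$, and append $N$ coordinates equal to $\xi$. As $N\to\infty$, the DPS output for this base, viewed as a law of $(\xi,X')$, converges. In the limit, $X'$ has conditional law $\tilde q^\xi$, and $\xi=1$ with probability*
$$
t^*=\frac{\int_0^{1/2}w(x_0+t(x_1-x_0))^{-2}\,dt}{\int_0^1w(x_0+t(x_1-x_0))^{-2}\,dt}.
$$

*Proof.* Let $Y'_s=sX'+B'_s$. The sum of the $N$ new observed coordinates can be written as $Ns\xi+\bar B_{Ns}$. We use the same independent Brownian motions $B',\bar B$ for all $N$.

Let $\rho_s$ be the posterior probability of $\xi=1$. Then
$$
\log\frac{\rho_s}{1-\rho_s}=\Delta_s+\bar B_{Ns}+(\xi-\tfrac12)Ns,
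$$
where $\Delta_s$ is the log-likelihood ratio of $Y'_s$ under $p^1$ and $p^0$. The process $\Delta$ is continuous, starts at zero, does not depend on $N$, and is $O(s+|Y'_s|)$. Hence, almost surely, for all large $N$ and all $s$,
$$
|\rho_s-\xi|\le C_\omega e^{-Ns/4},\tag{7}
$$
with a finite random constant $C_\omega$.

Let $M^i_s$ be the posterior mean of the first $d$ coordinates, computed from $p^i$ and $Y'_s$. Let $\Gamma^i_s$ be their posterior covariance with $X'$. For the glued base, $M=(1-\rho)M^0+\rho M^1$ and
$$
\frac{d\langle M\rangle}{ds}=\Gamma\Gamma^\top+N\rho^2(1-\rho)^2(M^1-M^0)(M^1-M^0)^\top,
$$
where $\Gamma=\Gamma^\xi+O(|\rho-\xi|)$.

Insert this in $\int H(M):d\langle M\rangle$. By (7) and dominated convergence, the first term contributes $\int H(M^\xi):\Gamma^\xi\Gamma^{\xi\top}ds$ in the limit. Here we use that $\int\|\Gamma^\xi\|^2ds<\infty$ almost surely.

In the second term, substitute $t=Ns$. Then $M^i_{t/N}\to x_i$, and $\rho_{t/N}$ tends to the posterior probability $\bar\rho_t$ of $\xi=1$ given $t\xi+\bar B_t$. By (7), this term converges to $\int H(\bar M):d\langle\bar M\rangle$, where $\bar M=(1-\bar\rho)x_0+\bar\rho x_1$.

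Thus $\mathcal Z_\infty\to\bar{\mathcal Z}_\infty\mathcal Z^\xi_\infty$ almost surely, where the two factors belong to $\bar M$ and $M^\xi$. Given $\xi$, the first factor is independent of $(X',B')$, and the second has mean one. The product therefore has mean one, so Scheffé's lemma gives convergence in $L^1$. Finally, Lemma 1(c) gives $E[\bar{\mathcal Z}_\infty;\xi=1]=t^*$. ∎

**The Bellman function.** Fix $r\notin[0,1]$ and suppose that $\sup_{\mathcal P}\int L^rdp<\infty$. Let $\Phi(x)$ be the supremum of this integral over finitely supported bases with $M_0=x$. Then $1\le\Phi\le C$ on $K$.

Let $v$ be a unit vector with $x\pm hv\in K$. Padding with zero coordinates does not affect the sampler. So Lemma 3 applies to any two such bases with means $x\mp hv$, and yields
$$
\Phi(x)\ge\tfrac12(1+k)^r\,\Phi(x+hv)+\tfrac12(1-k)^r\,\Phi(x-hv),\qquad k=2t^*-1.
$$
Taylor expansion gives $k=h\,\nabla f(x)\cdot v+o(h^2)$, uniformly in $x$ and $v$. Hence
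$$
\frac{(1\pm k)\,w(x)}{w(x\pm hv)}=1-\tfrac12h^2\,v^\top H(x)v+o(h^2).
$$
For the positive bounded function $\phi=w^r\Phi$, we obtain
$$
\phi(x+hv)+\phi(x-hv)-2\phi(x)\le h^2\big(r\,v^\top H(x)v+o(1)\big)\phi(x).\tag{8}
$$
In particular, $\phi-C|x|^2$ is bounded and locally midpoint concave. Therefore $\phi$ is continuous in the interior of $K$.

Choose a smooth probability density $\zeta$ compactly supported in that interior. For $0<\alpha<1$, the function
$$
\phi_\alpha(x)=\int\phi((1-\alpha)x+\alpha z)\,\zeta(z)\,dz
$$
is smooth and positive near $K$. Integrating (8) and letting $h\to0$ gives $\nabla^2\phi_\alpha\preceq(rH+o(1)I)\phi_\alpha$, uniformly on $K$ as $\alpha\to0$.

Fix $\lambda\in(0,1)$. By (5), the function $\phi_\alpha^\lambda(C-|x|^2)^{1-\lambda}$ witnesses $\lambda r\in\mathcal R$ when $\alpha$ is small. Letting $\lambda\uparrow1$ shows that $r\in[r_-,r_+]$. This completes (i).

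**Necessity in (ii).** Uniform distributions on arbitrarily many atoms rule out $\beta>1$ and $\beta'<1$. By monotonicity in the exponents, it remains to consider $\beta_-<\beta<1$ and $1<\beta'<\beta_+$.

The upper bound, applied to $\{L>t\}$, gives $p(L>t)\le(C/t)^{1/(1-\beta)}$. The moments of every order $1<r<1/(1-\beta)$ are then uniformly bounded. This contradicts (i), since $1/(1-\beta)>r_+$.

The lower bound, applied to $\{L<t\}$, gives $p(L<t)\le(Ct)^{1/(\beta'-1)}$. The moments of every order $-1/(\beta'-1)<r<0$ are then uniformly bounded. This contradicts (i), since $-1/(\beta'-1)<r_-$.

**Part (iii).** Let $\mu_-$ and $\mu_+$ be the infimum and supremum of $\int H\psi^2/\int\psi'^2$. Rapidly oscillating test functions show that $\mu_-\le0\le\mu_+$. If $\phi$ witnesses $r\in\mathcal R$, then
$$
\int(\psi'^2+rH\psi^2)\ge\int\Big(\psi'^2+\frac{\phi''}{\phi}\psi^2\Big)=\int\Big(\psi'-\frac{\phi'}\phi\psi\Big)^2\ge0,
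$$
so $1+r\mu_\pm\ge0$.

Conversely, suppose that $1+r\mu_\pm>0$. By Poincaré's inequality, the form $\int(\psi'^2+(rH-\alpha)\psi^2)$ is positive definite on $H_0^1(K)$ for small $\alpha>0$. A nonzero solution of $\phi''=(rH-\alpha)\phi$ then has at most one zero in $K$, because two zeros would give a null vector of the form. Take the nonnegative solutions that vanish at the left and right endpoints. Their sum is positive on $K$ and witnesses $r\in\mathcal R$.

Hence $\beta_\pm=1+\mu_\pm$, and (3) finishes the proof. ∎

### B.4 Proof of Theorem 3

Let $\delta=p(A)$ and $P^A=P(\cdot\mid X\in A)$, so that $\tilde q_\epsilon(A)/p(A)=E^A\mathcal E_\infty$. Let $\nu'_s$ be the posterior at the shifted point $Y_s+\theta_s\nabla f(M_s)$, and let $M'_s$ be its mean. Then
$$
u_s=a_s(M'_s-M_s),\qquad 0\le a_s=\frac{\tau(s)}{\theta_s}\le\frac1{\epsilon s}.
$$

**Lemma 4.** *Write $\log\mathcal E_\infty=G+R$, where $G=\int_1^\ell u_s\cdot(X-M_s)\,ds$. For every $\lambda>0$, we have $E^Ae^{\lambda|R|}\le C_\lambda$. The constant depends only on $\lambda,D,\epsilon$ and a deterministic upper bound for $\int_0^\infty|u|^2$.*

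*Proof.* Put $b_s=E^A[X\mid\mathcal F_s]-M_s$ and $J_s=\int_0^s|b|^2$. The filtering facts for the base $p(\cdot\mid A)$ show that $W^A=W-\int b$ is a Brownian motion under $P^A$. Since $d\nu_s(A)=\nu_s(A)\,b_s\cdot dW_s$,
$$
\Big(\frac{\delta}{\nu_s(A)}\Big)^{1/2}e^{J_s/8}=\exp\Big(-\tfrac12\int_0^sb\cdot dW^A-\tfrac18J_s\Big).
$$
The right side has expectation at most one, and $\nu_s(A)\le1$. Thus $E^Ae^{J_\infty/8}\le\delta^{-1/2}$. As $\ell\ge1$, Jensen's inequality gives
$$
E^Ae^{J_\infty/(8\ell)}\le e^{1/2}.\tag{9}
$$

Use $dW=dB+(X-M)\,ds$ before time $\ell$ and $dW=dW^A+b\,ds$ afterwards. This gives
$$
R=\int_0^1u\cdot(X-M)-\tfrac12\int_0^\infty|u|^2+\int_0^\ell u\cdot dB+\int_\ell^\infty u\cdot dW^A+\int_\ell^\infty u\cdot b.
$$
The first term is at most $2D^2/\epsilon$ in absolute value, because $a_s\le1/(\epsilon\sqrt s)$. The second is bounded. Under $P^A$, the next two are martingale limits, in their respective filtrations, with bounded quadratic variation. They are therefore sub-Gaussian. By Cauchy–Schwarz, the last term is at most $(D/\epsilon)\sqrt{J_\infty/\ell}$ in absolute value, which is sub-Gaussian by (9). Hölder's inequality combines these bounds. ∎

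**Part (iii).** We always have $|G|\le(D^2/\epsilon)\log\ell$. For the LAGS scheduler, $|u_s|\le(D/\epsilon)\,s/(s^2+c)$. This bounds $\int|u|^2$ in terms of $D,\epsilon,c$ alone, so Lemma 4 gives (iii).

**The lower bound in (i).** We have
$$
(M'-M)\cdot(X-M)=\Big|M-\frac{M'+X}2\Big|^2-\frac{|M'-X|^2}4\ge-\frac{D^2}4.
$$
Hence $G\ge-\frac{D^2}{4\epsilon}\log\ell$. Also $E^Ae^R\ge1/E^Ae^{-R}\ge C^{-1}$, which proves the lower bound.

**The upper bound in (i).** Fix $X$ and $B$, and put $Q(x)=|x-X|^2$. Polarization and Jensen's inequality give
$$
2(M'-M)\cdot(X-M)=\int\big(|x-M|^2+|X-M|^2-Q(x)\big)\,\nu'(dx)\le D^2+\nu(Q)-\nu'(Q).\tag{10}
$$
We show that the last difference nearly telescopes in time. By the Gibbs variational principle,
$$
F(s):=-\frac2s\log\int e^{-sQ/2}dp=\min_\mu\Big\{\mu(Q)+\frac2s\,\mathrm{KL}(\mu\|p)\Big\}.
$$
In particular, $F$ is nonincreasing and takes values in $[0,D^2]$.

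The measure $\nu_s\propto e^{-sQ/2+B_s\cdot x}p$ minimizes the same functional with the additional term $-\frac2s\mu(B_s\cdot x)$. That term has oscillation at most $2D|B_s|/s$. Therefore
$$
\nu_s(Q)\le F(s)+2D|B_s|/s.
$$

For $s\ge1$ we have $\theta_s\le2\epsilon s$. The divergence $\mathrm{KL}(\nu'_s\|p)$ is at most the oscillation of the log-density, and hence at most $sD^2/2+D|B_s|+2\epsilon s\eta D$. For $N\ge1$, the variational formula at time $Ns$ now gives
$$
\nu'_s(Q)\ge F(Ns)-\frac{D^2+4\epsilon\eta D}N-\frac{2D|B_s|}s.
$$

Thus (10) is at most the nonnegative quantity $D^2+F(s)-F(Ns)+C/N+4D|B_s|/s$. Moreover,
$$
\int_1^\ell\frac{F(s)-F(Ns)}s\,ds=\int_1^N\frac{F(s)}s\,ds-\int_\ell^{N\ell}\frac{F(s)}s\,ds\le D^2\log N.
$$
Using $a_s\le1/(\epsilon s)$ and choosing $N=\log(e\ell)$, we obtain
$$
G\le\frac{D^2}{2\epsilon}\log\big(\ell\log(e\ell)\big)+C+\frac{2D}\epsilon\int_1^\infty\frac{|B_s|}{s^2}\,ds.
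$$
The last integral is twice the average of $|B_s|/\sqrt s$ under the probability measure $\frac12s^{-3/2}ds$ on $[1,\infty)$. Under $P^A$, the process $B$ is still a Brownian motion. By Jensen's inequality, the integral therefore has finite exponential moments of every order, independent of $p$ and $A$. Cauchy–Schwarz and Lemma 4 complete (i).

**Part (ii).** Give mass $\delta$ to a point $z$ and mass $(1-\delta)/2$ to each of two common atoms, and let $A=\{z\}$. We use two configurations.

1. The common atoms are $0$ and $D$, with $0<z<D/2<z+\epsilon f'(0)$.
2. The common atoms are $0$ and $D/2$, with $z=D$.

Let $s_1=\log^4\ell$ and $\Omega_0=\{|B_s|\le s^{3/4}\text{ for all }s\ge s_1\}$. The Brownian maximal inequality on dyadic intervals gives $P^A(\Omega_0^c)\le Ce^{-(\log\ell)^2/4}$.

On $\Omega_0$, the following limits hold as $\delta\to0$, uniformly for $s_1\le s\le\ell/\log\ell$. First, $Y_s/s\to z$ and $\epsilon sa_s\to1$. Second, the mass of $z$ under both $\nu_s$ and $\nu_s'$ is at most $\delta e^{O(s)}$, which tends to zero. Each posterior $\nu_{s,y}$ in question therefore concentrates on the common atom nearest to $y/s$.

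In configuration 1, $M_s\to0$. The shifted point, divided by $s$, tends to $z+\epsilon f'(0)>D/2$, so $M'_s\to D$. In configuration 2, $M_s\to D/2$. The corresponding limit is $D+\epsilon f'(D/2)<D/4$, so $M'_s\to0$.

Hence $u_s\cdot(X-M_s)=(\gamma+o(1))/(\epsilon s)$, with $\gamma=Dz$ and $\gamma=-D^2/4$ respectively. The rest of $[1,\ell]$ contributes $O(\log\log\ell)$ to $G$. So $G=(\gamma/\epsilon+o(1))\log\ell$ on $\Omega_0$.

By Lemma 4 and Cauchy–Schwarz, $E^A[e^R;\Omega_0]\asymp1$. The contribution of $\Omega_0^c$ to $E^A\mathcal E_\infty$ is at most $C\ell^{D^2/\epsilon}P^A(\Omega_0^c)^{1/2}$, which decays faster than every power of $\ell$. Therefore
$$
\tilde q_\epsilon(A)/q(A)=\ell^{\gamma/\epsilon+o(1)}.
$$
Configuration 2 attains the lower exponent. Configuration 1 approaches the upper exponent as $z\uparrow D/2$. ∎

### B.5 Proof of Corollary 1

The second limit follows from Theorem 3(i). The first follows from Theorem 1 once we show that $\tilde q_\epsilon\to\tilde q_0$ for fixed $\delta$.

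Under $P$, with $v=f'(M_s)$,
$$
u_s^{\epsilon}=\tau(s)\int_0^1\Sigma_s(Y_s+t\theta_sv)\,v\,dt.
$$
This tends to $u^0_s$ for each $s$. If $\epsilon\eta\le1/16$, then $(Y_s+t\theta_sv)/s$ eventually lies within $1/4$ of $X$, uniformly in $t$ and $\epsilon$. The posterior at these points concentrates exponentially fast on $X$, so $|u^\epsilon_s|\le C_\omega e^{-s/4}$.

By dominated convergence, $\int_0^\infty|u^\epsilon-u^0|^2\to0$ almost surely. The densities $\mathcal E_\infty$ therefore converge in probability. They all have mean one, so they converge in $L^1$ by Scheffé's lemma. ∎
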